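# Nearly quadratic-time computation of the exponential of a sparse matrix with small separators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filtered scaling and squaring keeps the exponential of a mesh matrix sparse, but its cost per row is quadratic in the number of entries kept. We show that this cost can be made nearly linear. Let $H$ be an $n\times n$ matrix on a planar graph or a two-dimensional finite-element mesh, not necessarily normal or sectorial. Let $\Lambda$ be a given upper bound for $n$, $1/\varepsilon$, $\|H\|$ and the hump $\max_{0\le t\le1}\|e^{tH}\|$. Then all of $e^H$ can be computed with absolute error $\varepsilon$ in $n^2(\log\Lambda)^{O(1)}$ expected bit operations. With fast matrix multiplication, the same holds on well-shaped three-dimensional meshes. If, in addition, the mesh is volume-doubling and the matrices of the squaring phase lie within $\Lambda^{-20}$ of matrices of a known radius, the cost is nearly linear in the number of positions within that radius. For waves on grids this is optimal up to logarithmic factors. The method filters substructures on frequency windows and rests on a bound for their total numerical rank. The results are complexity bounds, and no implementation is reported.

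# 1. Introduction

For $H\in\mathbb C^{n\times n}$ and a real number $a$ to the right of its spectrum, the matrix exponential is the inverse Laplace transform

$$e^{H}=\lim_{U\to\infty}\frac1{2\pi}\int_{-U}^{U}e^{a+iu}(a+iu-H)^{-1}\,du. \tag{1.1}$$

The whole matrix $e^H$ is needed as the transfer matrix of precise time integration [3] and as the communicability matrix of a network. In such problems $H$ is large and sparse, and its graph is often a mesh or a nearly planar network.

Many methods are available [2]. Dense scaling and squaring costs as much as matrix multiplication. Polynomial methods [4] use about $\|H\|$ sparse products per column. Rational approximations [5, 6] combined with nested dissection [7] give nearly quadratic cost on planar graphs, provided that the numerical range lies in a fixed sector around the negative real axis. In Ref. [8], quadratic cost was reached for Toeplitz matrices under similar conditions. In Ref. [9], a divide-and-conquer method was developed for banded and hierarchically semiseparable matrices, with convergence again governed by polynomial or rational approximation. In Ref. [10], symmetric matrices of off-diagonal rank $r$ were diagonalized in factored form. Applying the factors to every unit vector costs about $rn^2$, which is $n^{5/2}$ on a planar mesh. In Refs. [9, 11, 12], localized matrix functions were assembled from small submatrices.

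In Ref. [1], Wu, Zhang, Zhu and Hu introduced the $\varepsilon$-bandwidth and used it to drop small entries during the squaring phase. This brings the storage close to what the result requires. The time remains much larger, because squaring a matrix with $b$ entries per row takes about $nb^2$ operations. For undamped or weakly damped waves, none of the methods above closes this gap. Three questions arise.

1) Can $e^H$ be computed in time close to its storage, however large $\|H\|$ is?

2) What can be filtered out once the entries are no longer small?

3) Can this be done in finite precision, for nonnormal matrices and for mass matrices that are not lumped?

We answer these questions for graphs with small separators. Let $H=E^{-1}A$ with $A$ and $E$ sparse, and let $0<\varepsilon<1$. Suppose that an integer $\Lambda$ is given with

$$\Lambda\ge\max\Big\{100,\ n,\ \varepsilon^{-1},\ \|A\|,\ \|E\|,\ \|E^{-1}\|,\ \max_{0\le t\le1}\|e^{tH}\|\Big\}. \tag{1.2}$$

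Theorem 4.6 computes $e^H$ with absolute error $\varepsilon$ in $n^2(\log\Lambda)^{O(1)}$ expected bit operations. It uses classical matrix multiplication on planar graphs and two-dimensional meshes, and fast multiplication on well-shaped three-dimensional meshes. Theorem 4.7 replaces $n^2$ by the number of index pairs at distance at most $\rho$. It assumes that the distance is doubling and that the matrices $e^{2^{-k}H}$ are within $\Lambda^{-20}$ of matrices of radius $\rho$. To our knowledge, both bounds are new even for a skew-Hermitian five-point stencil with variable coefficients.

Several ingredients have a history. Nested reduction of substructures is the idea of automated multilevel substructuring [13]. Gramians on a frequency interval come from Ref. [14]. Trading spatial resolution for frequency resolution is the principle of butterfly algorithms [15]. What is added here is a rank bound that needs neither normality nor regular coefficients, and a recursion that turns this bound into nearly quadratic cost.

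Section 2 reviews the existing costs and fixes the setting. Section 3 introduces the window rank and proves the rank bound. Section 4 presents and analyzes the method. Section 5 treats examples, including a lower bound, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{Re}X=(X+X^*)/2$. An isometry is a matrix with orthonormal columns. The symbol $\tilde O$ hides a fixed power of $\log\Lambda$.

# 2. Existing methods and setting

The vibration equation $M\ddot x+C\dot x+Kx=0$ is advanced over a step $\Delta t$ by $e^H$, where

$$H=E^{-1}A,\qquad E=\begin{bmatrix}I&0\\0&M\end{bmatrix},\qquad A=\Delta t\begin{bmatrix}0&I\\-K&-C\end{bmatrix}. \tag{2.1}$$

Suppose that waves travel $\rho$ cells of a $d$-dimensional mesh in one step. Then $e^H$ has about $\rho^d$ significant entries per row. Filtered squaring costs about $n\rho^{2d}$, and a polynomial expansion costs about $n\rho^{d+1}$. Rational approximation does not lower the order of the degree. Indeed, the real part of a good approximation to $e^{iu}$ on $[-\rho,\rho]$ changes sign a number of times proportional to $\rho$.

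We exploit the separators of the graph. The graph of a collection of matrices joins $i$ and $j$ when one of the matrices has a nonzero entry at $(i,j)$ or $(j,i)$.

**Definition 2.1** *Fix $0<\gamma<1$, $\alpha<1$ and $c$. A graph is $\gamma$-separable if every subgraph with $m$ vertices has at most $cm$ edges and has a separator of at most $cm^\gamma$ vertices, computable in time $\tilde O(m^2)$. Removing the separator must leave two mutually nonadjacent parts of at most $\alpha m$ vertices each.*

Planar graphs and two-dimensional meshes with boundedly many nodes per element have $\gamma=1/2$ [7, 16]. Grids and well-shaped meshes in three dimensions, given with coordinates, have $\gamma=2/3$ [17]. Replacing each vertex by a bounded number of unknowns changes only $c$ and $\alpha$.

Costs are counted in bit operations, and input entries are read to polylogarithmically many bits. We let $\omega\in(2,3]$ be either $3$ or any number above the exponent of matrix multiplication, and put

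$$\mu=\max\{2,\ 1+\gamma(\omega-1)\}. \tag{2.2}$$

Thus $\mu=2$ for $\gamma=1/2$ and $\omega=3$. Also $\mu=2$ for $\gamma=2/3$ and $\omega=5/2$, which is admissible by Ref. [18]. The recently announced bound $9/4$ on the exponent [19] is not needed.

We use one algorithmic result on dense matrices.

**Fact 2.2** (Shah [20, Theorem 4.2]) *Let $X$ be Hermitian of order $m$ with $\|X\|\le1$, and let $0<\xi<1/2$. A randomized algorithm using $m^\omega(\log(m/\xi))^{O(1)}$ bit operations finds, with probability at least $1/2$, a matrix $U$ and a real diagonal $\Sigma$ with $\|X-U\Sigma U^*\|\le\xi$ and $\|U^*U-I\|\le\xi$.*

We call this algorithm with a polynomially smaller tolerance, check both residuals in the Frobenius norm, and repeat after a failure. Our error bounds therefore always hold, and our costs are expected costs.

# 3. Window rank of sparse matrices

The integral (1.1) involves too many frequencies to treat them one at a time. We show that a substructure responds, over a whole window of frequencies, within a small subspace.

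## 3.1 Clusters of a sparse matrix

The first lemma is a form of the standard division of a graph into pieces with small boundaries [7, 21]. A vertex set *covers* a set of edges if it contains an endpoint of each.

**Lemma 3.1** *Consider a $\gamma$-separable graph on $n\ge2$ vertices, and let $\ell=\lceil\log_2n\rceil$. In time $\tilde O(n^2)$ one can construct a binary tree of possibly empty clusters, each the union of its children, whose level $j\le\ell$ partitions the vertices into $2^j$ clusters. A cluster of level $j$ has $O(n2^{-j})$ vertices, and the edges leaving it are covered by $O((n2^{-j})^\gamma)$ vertices.*

***Proof.*** We attach to each cluster $\tau$ two sets $\mathcal D\subset\mathcal X$ such that $\mathcal X\setminus\mathcal D\subset\tau\subset\mathcal X$ and all neighbours of $\mathcal X\setminus\mathcal D$ lie in $\mathcal X$. Then $\mathcal D$ covers the edges leaving $\tau$. At the root, $\mathcal X$ is the whole vertex set and $\mathcal D$ is empty.

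To split $\tau$, order $\mathcal X$ recursively as first part, second part, separator. The edges within $\mathcal X$ that leave an initial segment are covered by the separators on one branch of this recursion. Hence, for any interval $\mathcal Q_1$ of the order, the edges between $\mathcal Q_1$ and $\mathcal Q_2=\mathcal X\setminus\mathcal Q_1$ are covered by a set $\mathcal S\subset\mathcal X$ with $|\mathcal S|\le c'|\mathcal X|^\gamma$.

Slide an interval of length $\lfloor|\mathcal X|/2\rfloor$ from one end to the other. Its number of vertices from $\mathcal D$ changes by at most one per step. Its first and last positions are disjoint and together miss at most one vertex. So at some position $\mathcal Q_1$ this number is within one of $|\mathcal D|/2$. Put

$$\tau_i=\tau\cap\mathcal Q_i,\qquad \mathcal X_i=\mathcal Q_i\cup\mathcal S,\qquad \mathcal D_i=(\mathcal D\cap\mathcal Q_i)\cup\mathcal S .$$

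These sets have the required inclusion and neighbour properties.

With $u=n2^{-j}$, the bounds $|\mathcal X|\le u+Cu^\gamma$ and $|\mathcal D|\le Cu^\gamma$ pass from level $j<\ell$ to level $j+1$ provided that $C/2+1+c'(1+C)^\gamma\le2^{-\gamma}C$. This holds for large $C$, because $\gamma<1$. A split takes time $\tilde O(|\mathcal X|^2)$, and these times sum to $\tilde O(n^2)$. ■

## 3.2 Projection of a pencil

Submatrices of a well-conditioned nonnormal matrix can be singular. We therefore work in a class that is closed under projection. Section 4.4 reduces the exponential to this class.

**Definition 3.2** *Let $0<\eta\le1$. An $\eta$-pencil is a function $L(y)=S+iyJ$ of a real variable $y$ with $J=J^*$, $\|J\|\le1$, $\|S\|\le1$ and $\operatorname{Re}S\succeq\eta I$.*

We have $\|L(y)^{-1}\|\le1/\eta$ for all real $y$, and $\|L(y)\|\le2$ on $[0,1]$. The adjoint $L^*$ is an $\eta$-pencil, and so is $V^*LV$ for every isometry $V$. The part of the inverse lost by projection is

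$$D_V(L)=L^{-1}-V(V^*LV)^{-1}V^*. \tag{3.1}$$

**Lemma 3.3** *Let $L$ be an $\eta$-pencil, evaluated at a point of $[0,1]$.*

(a) *For every matrix $X$, $\ \|D_V(L)X\|_F\le4\eta^{-1}\|(I-VV^*)L^{-1}X\|_F$.*

(b) *If $L=\begin{bmatrix}L_1&L_{12}\\L_{21}&L_2\end{bmatrix}$ and $V=T\oplus I$, then*

$$\|D_V(L)-D_T(L_1)\oplus0\|_F\le\frac{12}{\eta^3}\Big(\|(I-TT^*)L_1^{-1}L_{12}\|_F+\|(I-TT^*)L_1^{-*}L_{21}^*\|_F\Big).$$

***Proof.*** (a) This is Céa's lemma. Since $D_V(L)LV=0$, we have $D_V(L)X=D_V(L)L(I-VV^*)L^{-1}X$, and $\|D_V(L)L\|\le4/\eta$.

(b) Put $L'=L_1\oplus L_2$, $\Delta=L-L'$ and $G_V=V(V^*LV)^{-1}V^*$. Write $D=D_V(L)$ and $D'=D_V(L')=D_T(L_1)\oplus0$. Subtracting the resolvent identities for the full and the projected matrices gives

$$D-D'=-D\Delta L'^{-1}-G_V\Delta D'.$$

Hence $D=(I-G_V\Delta)D'(I-\Delta L^{-1})$. As $\|\Delta\|\le2$,

$$\|D-D'\|_F\le\eta^{-1}\|\Delta D'\|_F+3\eta^{-2}\|D'\Delta\|_F .$$

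Here $\|D'\Delta\|_F=\|D_T(L_1)L_{12}\|_F$ and $\|\Delta D'\|_F=\|D_T(L_1^*)L_{21}^*\|_F$. Now apply (a). ■

By (b), a block can be replaced by a subspace that captures its response to the outside. What is lost is almost confined to that block and can be added back there.

The next lemma is a quantitative form of the inertia theorem [22].

**Lemma 3.4** *Let $L$ be an $\eta$-pencil with $\|J^{-1}\|\le1/\kappa$. Then $X=J^{-1}S$ has no imaginary eigenvalue. Let $\Pi_\pm$ be its spectral projectors for the right and left half-planes, and let $Y=X(\Pi_+-\Pi_-)$. Then*

$$L(y)^{-1}=\big[(Y+iy)^{-1}\Pi_+-(Y-iy)^{-1}\Pi_-\big]J^{-1}. \tag{3.2}$$

*Moreover, there is an inner product $\langle\cdot,\cdot\rangle_\star$ in which $\Pi_\pm$ are orthogonal projectors and*

$$\operatorname{Re}\langle Yx,x\rangle_\star\ge\eta\|x\|_\star^2,\qquad \frac{\eta\kappa}{2}\|x\|^2\le\|x\|_\star^2\le\frac{2}{\eta\kappa}\|x\|^2 .$$

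***Proof.*** The first assertion and (3.2) follow from the invertibility of $L(y)=J(X+iy)$ for real $y$.

Write $x_\pm=\Pi_\pm x$. The vector $x(t)=e^{-tX}x_+$ tends to zero and satisfies

$$\frac{d}{dt}\langle Jx(t),x(t)\rangle\le-2\eta\|x(t)\|^2,\qquad \|x(t)\|\ge e^{-t/\kappa}\|x_+\|.$$

Integration gives $\langle Jx_+,x_+\rangle\ge\eta\kappa\|x_+\|^2$. In the same way, $e^{tX}x_-$ gives $-\langle Jx_-,x_-\rangle\ge\eta\kappa\|x_-\|^2$. Define

$$\|x\|_\star^2=\langle Jx_+,x_+\rangle-\langle Jx_-,x_-\rangle=\operatorname{Re}\langle Jx,x_+-x_-\rangle .$$

With $b^2=\|x_+\|^2+\|x_-\|^2$, we have $\eta\kappa b^2\le\|x\|_\star^2\le\sqrt2\,b\|x\|$ and $\|x\|^2\le2b^2$. These give both norm bounds. Finally,

$$\operatorname{Re}\langle Yx,x\rangle_\star=\operatorname{Re}\langle Sx_+,x_+\rangle+\operatorname{Re}\langle Sx_-,x_-\rangle\ge\eta b^2\ge\eta\|x\|_\star^2 .\qquad\blacksquare$$

## 3.3 Window rank

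**Definition 3.5** *The windows of depth $s$ are the intervals $[k2^{-s},(k+1)2^{-s}]\subset[0,1]$. For a window $\Omega$ and a matrix function $R(y)$, put $\|R\|_\Omega^2=\int_\Omega\|R(y)\|_F^2\,dy$. The window rank $\operatorname{rk}_\Omega(\delta,R)$ is the least rank of a constant orthogonal projector $\Pi$ with $\|(I-\Pi)R\|_\Omega\le\delta$.*

**Theorem 3.6** *Let $L$ be an $\eta$-pencil of order $m$, and let $0<\delta<1$. Let $W$ have $m$ rows, rank at most $r$ and norm at most $2$, and put $R=[L^{-1}W,\ L^{-*}W]$. There are an integer $q=O(\log(2m/(\eta\delta)))$, depending only on $m,\eta,\delta$, and integers $\nu_\Omega\ge0$ such that*

$$\operatorname{rk}_\Omega(\delta,R)\le q(r+\nu_\Omega),\qquad \sum_{\Omega\text{ of depth }s}\nu_\Omega\le300\,m\quad\text{for every }s. \tag{3.3}$$

*Moreover, $\nu_\Omega=0$ when $\Omega$ has length at most $\eta/3$.*

***Proof.*** Put $\kappa=\delta\eta^2/(12\sqrt m)$ and replace the eigenvalues of $J$ in $(-\kappa,\kappa)$ by $\kappa$. This changes $R(y)$ by at most $\delta/2$ in the Frobenius norm, for $y\in[0,1]$.

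Apply Lemma 3.4 to $L$ and to $L^*$. The image of a unit vector under $R(y)$ is then a sum of four vectors of the form $(Y\pm iy)^{-1}w$. In each of the four families, $w$ lies in a fixed subspace $\mathcal W$ of dimension at most $r$, and $\|w\|_\star$ is polynomially bounded in $1/(\eta\kappa)$. We treat one family, $x=(Y+iy)^{-1}w$. Adjoints and singular values now refer to the $\star$ inner product.

Let $\Omega$ have length $h$ and midpoint $y_\Omega$, and put $Z=(Y+h+iy_\Omega)^{-1}$. Let $\nu$ be the number of singular values of $Z$ exceeding $1/(4h)$. Since $\|Z\|_\star\le1/(\eta+h)$, we have $\nu=0$ when $h\le\eta/3$.

Write $Z=Z_1+Z_2$ with $\|Z_1\|_\star\le1/(4h)$ and $\operatorname{rank}Z_2=\nu$. For $y\in\Omega$, put $\zeta=h+i(y_\Omega-y)$, so that $|\zeta|\le2h$. Then

$$x=Zw+\zeta Zx=f+\zeta Z_1x,\qquad f=Zw+\zeta Z_2x .$$

The vector $f$ lies in $\mathcal F=Z\mathcal W+\operatorname{range}Z_2$, which does not depend on $y$. Iterating $k$ times shows that $x$ is within $2^{-k}\|x\|_\star$ of

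$$\mathcal F+Z_1\mathcal F+\dots+Z_1^{k-1}\mathcal F ,$$

a space of dimension at most $k(r+\nu)$. Also $\|x\|_\star\le\|w\|_\star/\eta$. By the norm bounds of Lemma 3.4, some $k=O(\log(2m/(\eta\delta)))$ makes the Euclidean distance at most $\delta/(8\sqrt m)$.

It remains to sum $\nu$ over the windows. From $\operatorname{Re}Z=Z^*(\operatorname{Re}Y+h)Z\succeq hZ^*Z$ we get

$$\nu\le16h^2\operatorname{tr}(Z^*Z)\le16h\operatorname{Re}\operatorname{tr}Z=16\sum_{\lambda}\frac{h\,a_\lambda}{a_\lambda^2+(y_\Omega+\operatorname{Im}\lambda)^2}.$$

Here $\lambda$ runs over the $m$ eigenvalues of $Y$, and $a_\lambda=h+\operatorname{Re}\lambda\ge h$. For fixed $\lambda$, comparison with an integral bounds the sum of the fractions over all windows of length $h$ by $h/a_\lambda+\pi\le1+\pi$.

Finally, add the subspaces and the numbers $\nu$ of the four families. The remaining error is at most $\delta/(2\sqrt m)$ in the spectral norm, hence at most $\delta/2$ in the Frobenius norm. This gives (3.3) with $q=4k$, since $64(1+\pi)<300$. ■

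# 4. Proposed method

We first compute

$$\int_0^1e^{i\theta y}L(y)^{-1}dy,\qquad\theta\ge0, \tag{4.1}$$

for an $\eta$-pencil $L$ of order $n\ge2$ with a $\gamma$-separable graph. In Sections 4.1–4.3, $\Lambda$ is any upper bound for $n$, $\theta$, $1/\eta$ and $1/\varepsilon$.

## 4.1 Integrals of small dense pencils

**Lemma 4.1** *Let $L$ be any $\eta$-pencil of order $m$, let $\Omega$ be a window, and let $0<\xi<1$. Then $\int_\Omega e^{i\theta y}L(y)^{-1}dy$ can be computed with error $\xi$ in $m^\omega(\log Q)^{O(1)}$ expected bit operations, where $Q=m(2+\theta)/(\eta\xi)$.*

***Proof.*** Call a quantity *moderate* if its norm is $Q^{O(1)}$. By Fact 2.2, we can move the small eigenvalues of $J$ away from zero so that $J^{-1}$ is moderate and the integral changes by at most $\xi/2$. After halving the pencil if necessary, Lemma 3.4 applies.

The matrix $C=(Y-I)(Y+I)^{-1}$ satisfies $\|C\|_\star^2\le1-4\eta/(1+\|Y\|_\star)^2$. Newton's sign iteration [23], $X_0=X$, $X_{k+1}=(X_k+X_k^{-1})/2$, has the iterates

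$$X_k=(\Pi_+-\Pi_-)(I+C^{2^k})(I-C^{2^k})^{-1}.$$

These and their inverses are moderate. After $O(\log Q)$ steps they give $\Pi_\pm$ and $Y$ to any fixed inverse power of $Q$.

By (3.2), the integrand equals $(\Phi_+(y)+\Phi_-(y))J^{-1}$, where

$$\Phi_+(y)=\int_0^\theta e^{iy(\theta-t)}e^{-tY}dt\ \Pi_+-e^{i\theta y}(Y-iy)^{-1}\Pi_-,\qquad \Phi_-(y)=e^{-\theta Y}(Y+iy)^{-1}\Pi_+ .$$

The function $\Phi_+$ is analytic and uniformly moderate in the closed upper half-plane, and $\Phi_-$ is so in the closed lower half-plane. The integral in $\Phi_+$ is the upper right block [24] of

$$\exp\left(\theta\begin{bmatrix}iyI&I\\0&-Y\end{bmatrix}\right).$$

For $\operatorname{Im}y\ge0$ and $|y|\le2$, this exponential is obtained by $O(\log Q)$ squarings of moderate matrices. Its lower right block is $e^{-\theta Y}$.

Let $\Omega=[y_1,y_2]$. Integrate $\Phi_+$ along the polygon $y_1,\ y_1+i,\ y_2+i,\ y_2$. Cut the vertical sides at the heights $2^{-k}$, and omit the parts below a height $Q^{-O(1)}$. On each of the $O(\log Q)$ remaining segments, $\Phi_+$ is analytic and moderate in the concentric disc whose radius is the length of the segment. Gauss quadrature with $O(\log Q)$ nodes per segment therefore suffices. For $\Phi_-$, use the reflected path.

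After the modification of $J$, the computation consists of $(\log Q)^{O(1)}$ matrix sums, products and inversions, with moderate operands and results. Each amplifies small errors by at most $Q^{O(1)}$, so $(\log Q)^{O(1)}$ bits suffice. A matrix $B$ is inverted by polylogarithmically many steps of $Z\leftarrow Z(2I-BZ)$, starting from $Z=B^*/\|B\|_F^2$. These iterates are also moderate, so the same precision argument applies to them. ■

## 4.2 Filtering based on window rank

Take the cluster tree of Lemma 3.1. For a cluster $\tau$ with complement $\tau^c$, define

$$L_\tau=L(\tau,\tau),\qquad W_\tau=[S(\tau,\tau^c),\ S^*(\tau,\tau^c),\ J(\tau,\tau^c)],\qquad R_\tau=[L_\tau^{-1}W_\tau,\ L_\tau^{-*}W_\tau].$$

Then $\|W_\tau\|\le2$. For $y\in[0,1]$,

$$L(\tau,\tau^c)\text{ and }L^*(\tau,\tau^c)\text{ both have the form }W_\tau C\text{ with }\|C\|\le\sqrt2. \tag{4.2}$$

A matrix whose nonzero entries lie in a total of $k$ rows and columns has rank at most $k$. Hence a cluster of level $j$ satisfies

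$$\operatorname{rank}W_\tau\le r_j:=\lceil c_1(n2^{-j})^\gamma\rceil .$$

We choose the constant $c_1$ so that clusters of level $\ell$ also have at most $r_\ell$ vertices. Put $B_j=\bigoplus_\tau W_\tau W_\tau^*$, where $\tau$ runs over level $j$.

The algorithm filters clusters one after another. A cluster is *live* if none of its proper ancestors has been filtered. A *leaf* is a live cluster without live children. The filters applied so far define an isometry $V=\bigoplus_\sigma V_\sigma$, with one block per leaf, which is never formed. Initially $V=I$.

The *state* consists of the tree of live clusters, the dense pencil $\tilde L=V^*LV$, and the dense matrices $V^*B_jV$ for $1\le j\le\ell$. For a live cluster $\tau$, let $V_\tau$ be its block of $V$, and let $n_\tau$ be the number of columns of $V_\tau$. Put

$$\tilde L_\tau=V_\tau^*L_\tau V_\tau,\qquad\tilde W_\tau=V_\tau^*W_\tau,\qquad\tilde R_\tau=[\tilde L_\tau^{-1}\tilde W_\tau,\ \tilde L_\tau^{-*}\tilde W_\tau].$$

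Both $\tilde L_\tau$ and $\tilde B_\tau=\tilde W_\tau\tilde W_\tau^*$ are diagonal blocks of the state.

---

**Algorithm 4.1** Filtering of a live cluster $\tau$ on a window $\Omega$ with tolerance $\delta$.

1: For $\Gamma=\int_\Omega\tilde R_\tau\tilde R_\tau^*\,dy$, find a unitary $U$ and a real diagonal $\Sigma$ with $\|\Gamma-U\Sigma U^*\|\le\delta^2/2$.

2: Let $T$ consist of the columns of $U$ for which $\Sigma_{ii}>\delta^2$.

3: Record $T$ and $C_\tau=\int_\Omega e^{i\theta y}D_T(\tilde L_\tau)\,dy$.

4: Replace every matrix $X$ of the state by $(T\oplus I)^*X(T\oplus I)$, where $T$ acts on the block of $\tau$. The cluster $\tau$ becomes a leaf.

---

Lemma 4.1 supplies $C_\tau$. It also supplies $\Gamma$. Indeed, one half of

$$\begin{bmatrix}\tilde L_\tau&-\frac\eta4\tilde B_\tau\\0&\tilde L_\tau^*\end{bmatrix}$$

is an $\eta/4$-pencil, and the inverse of this matrix has the upper right block $\frac\eta4\tilde L_\tau^{-1}\tilde B_\tau\tilde L_\tau^{-*}$. The other term of $\Gamma$ is obtained by exchanging $\tilde L_\tau$ and $\tilde L_\tau^*$. Rounding errors are treated in Theorem 4.4.

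For an orthogonal projector $\Pi$, we have $\|(I-\Pi)\tilde R_\tau\|_\Omega^2=\operatorname{tr}((I-\Pi)\Gamma)$. In particular, if $k=\operatorname{rk}_\Omega(\delta/2,\tilde R_\tau)$, at most $k$ eigenvalues of $\Gamma$ exceed $\delta^2/4$. Together with Weyl's inequality, this gives

$$\|(I-TT^*)\tilde R_\tau\|_\Omega\le\sqrt{2n}\,\delta,\qquad \operatorname{rank}T\le\operatorname{rk}_\Omega(\delta/2,\tilde R_\tau). \tag{4.3}$$

## 4.3 Selection of the parameters and the recursion

The tolerances increase from stage to stage, so that the errors of earlier filters do not raise later ranks. Put

$$s_*=\lceil\log_2(3/\eta)\rceil,\qquad p_*=(s_*+1)\ell,\qquad g=128n/\eta^2,\qquad\delta_p=\varepsilon g^{\,p-p_*-2}\quad(0\le p\le p_*).$$

Apply Theorem 3.6 with tolerance $\delta_0/4$ to every $R_\tau$. This gives numbers $\nu(\tau,\Omega)$ and a common factor $q=O(\log^3\Lambda)$. Only $q$ is used by the algorithm. Define the size limits

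$$k_j=4\ell q\,r_j .$$

A cluster above its limit is left unfiltered until the window has become shorter or an ancestor absorbs it.

---

**Algorithm 4.2** For a window $\Omega$ of depth $s$ and a state, this procedure approximates $\int_\Omega e^{i\theta y}\tilde L(y)^{-1}dy$. It is first called with $\Omega=[0,1]$ and $V=I$.

1: **for** $j=\ell,\ell-1,\dots,1$, put $p=s\ell+\ell-j+1$ and apply Algorithm 4.1, with tolerance $\delta_p$, to every live cluster $\tau$ of level $j$ with $n_\tau\le k_j$. Call this *stage $p$*.

2: Let $N_\Omega$ be the order of the state. **If** $N_\Omega\le k_0$, compute the integral $Z$ of the current pencil by Lemma 4.1. **Otherwise** split $\Omega$: call the procedure on both halves, each with its own copy of the state, and let $Z$ be the sum of the results.

3: For the filters of step 1 in reverse order, set $Z\leftarrow(T\oplus I)Z(T\oplus I)^*+C_\tau\oplus0$. Return $Z$.

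---

**Lemma 4.2** *After a cluster $\tau$ of level $j$ is filtered on a window $\Omega$ of depth at most $s_*$, we have $n_\tau\le q(r_j+\nu(\tau,\Omega))$.*

***Proof.*** We prove at the same time, by induction along each branch of the recursion, that after stage $p$ every leaf $\sigma$ satisfies

$$\|(I-V_\sigma V_\sigma^*)R_\sigma\|_\Omega\le2\sqrt n\,\delta_p. \tag{4.4}$$

This is true initially, with $p=0$, and it is preserved when $\Omega$ is halved.

Let $\tau$ be filtered at stage $p$, and let $\sigma\subset\tau$ be a leaf just before that. Clusters of one level are disjoint, so $\sigma$ satisfies (4.4) with $p-1$. For $X=L_\tau^{-1}W_\tau$,

$$L_\sigma X(\sigma,:)=W_\tau(\sigma,:)-L(\sigma,\tau\setminus\sigma)\,X(\tau\setminus\sigma,:).$$

The first term on the right consists of columns of $W_\sigma$. By (4.2) and $\|X\|\le2/\eta$, the right side is $W_\sigma C$ with $\|C\|\le4/\eta$. The adjoint pencil behaves in the same way. Hence $R_\tau(\sigma,:)=R_\sigma C'$ with $\|C'\|\le4/\eta$.

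Summing squares over at most $n$ nonempty leaves gives $\|(I-V_\tau V_\tau^*)R_\tau\|_\Omega\le8n\delta_{p-1}/\eta$. By Lemma 3.3(a),

$$\|R_\tau-V_\tau\tilde R_\tau\|_\Omega\le32n\delta_{p-1}/\eta^2=\delta_p/4. \tag{4.5}$$

With (4.3), this gives $\|R_\tau-V_\tau TT^*\tilde R_\tau\|_\Omega\le(1/4+\sqrt{2n})\delta_p$. So the new leaf $\tau$ satisfies (4.4).

Let $\Pi$ be the projector given by Theorem 3.6 for $R_\tau$ and $\Omega$. By (4.5), $\|\tilde R_\tau-V_\tau^*\Pi R_\tau\|_\Omega\le\delta_p/2$. Therefore $\operatorname{rk}_\Omega(\delta_p/2,\tilde R_\tau)\le\operatorname{rank}\Pi$, and (4.3) gives the bound on $n_\tau$. ■

**Lemma 4.3** *No window of depth $s_*$ is split, and the sum of $N_\Omega$ over all split windows is $\tilde O(n)$.*

***Proof.*** Let $\Omega$ be a split window of depth at most $s_*$, and consider the state after step 1. Every leaf present at the start of step 1 was within its size limit. Thus every current leaf has been filtered on $\Omega$, and Lemma 4.2 applies to it.

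Let $b_j$ be the number of live clusters of level $j$ that are not leaves. Each has $n_\tau>k_j$; for the root this holds because $\Omega$ is split. These clusters are disjoint, so $b_jk_j\le N_\Omega$. There are at most $2b_j$ leaves of level $j+1$. Consequently,

$$N_\Omega\le\sum_{j=0}^{\ell-1}2b_j\,q\,r_{j+1}+q\sum_\tau\nu(\tau,\Omega)\le\frac{N_\Omega}2+q\sum_\tau\nu(\tau,\Omega),$$

where $\tau$ runs over all clusters of levels $1,\dots,\ell$. Hence $N_\Omega\le2q\sum_\tau\nu(\tau,\Omega)$.

At depth $s_*$ the right side is zero, contradicting $N_\Omega>k_0$. At any other depth, (3.3) bounds its sum over the windows by $600q\ell n$. ■

**Theorem 4.4** *For an $\eta$-pencil of order $n$ with a $\gamma$-separable graph, Algorithm 4.2 computes (4.1) with Frobenius error at most $\varepsilon$ in $\tilde O(n^\mu)$ expected bit operations.*

***Proof.*** *Error.* Step 3 restores the integral of the unfiltered pencil, except for the integral of the difference in Lemma 3.3(b). By (4.2), the off-diagonal blocks occurring there have the form $\tilde W_\tau C$ with $\|C\|\le\sqrt2$. By (4.3) and the Cauchy–Schwarz inequality, one filter therefore contributes an error of at most $24\eta^{-3}\sqrt{2n}\,\delta_{p_*}$.

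Isometries do not amplify errors. There are at most $12/\eta$ windows and $4n$ clusters. The total is thus below $g^2\delta_{p_*}/10=\varepsilon/10$.

*Precision.* Store all matrices to $b$ bits, keeping the Hermitian ones Hermitian, and call Fact 2.2 and Lemma 4.1 with accuracy $2^{-b}$. For the analysis, define $U$ in Algorithm 4.1 as the unitary polar factor of the computed eigenvector matrix. These exact unitary matrices define an exact state.

Each filter adds at most $\Lambda^{O(1)}2^{-b}$ to the difference between the stored and exact states. Since there are at most $48n/\eta$ filters, this difference remains $\Lambda^{O(1)}2^{-b}$. The exact pencils have inverses of norm $O(1/\eta)$. Hence the computed Gramians, the dense integrals and the updates of step 3 also carry rounding errors $\Lambda^{O(1)}2^{-b}$.

For some $b=O(\log^3\Lambda)$, the inequality in step 1 of Algorithm 4.1 therefore holds for the exact state, and rounding adds at most $\varepsilon/2$ to the result. All the preceding estimates then apply to the exact state.

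*Cost.* The tree costs $\tilde O(n^2)$. So do the matrices $B_j$, because $S$ and $J$ have $O(n)$ nonzero entries.

Consider a call that receives a state of order $N\le n$. Copying the state, visiting the clusters and adding the two results cost $\tilde O(Nn)$. A filter of level $j$ acts on a block of order $m\le\min\{k_j,N\}$. Its dense computations cost $\tilde O(m^\omega)$. Its updates of the state and of $Z$ are made in place and touch only $m$ rows and columns, so they cost $\tilde O(Nm^{\omega-1})$. The final dense integral costs $\tilde O(Nk_0^{\omega-1})$. Apart from its subcalls, the call therefore costs

$$\tilde O\Big(Nn+N\sum_{j=0}^{\ell}2^j(n2^{-j})^{\gamma(\omega-1)}\Big)=\tilde O(Nn^{\mu-1}).$$

The first call has $N=n$, and each split window passes the order $N_\Omega$ to two calls. By Lemma 4.3, the sum of $N$ over all calls is $\tilde O(n)$. ■

## 4.4 Proposed algorithm for the exponential

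We return to $H=E^{-1}A$, where the graph of $A$ and $E$ is $\gamma$-separable and (1.2) holds. Then $\|H\|\le\Lambda^2$, and $\|e^{tH}\|\le\Lambda^{t+1}$ for $t\ge0$. Put $a=\lceil1+\ln\Lambda\rceil$. On the line $z=a+iu$,

$$G(z)=(z-H)^{-1}=\int_0^\infty e^{-zt}e^{tH}dt,\qquad\|G(z)\|\le\Lambda,\qquad|e^z|\le e^2\Lambda. \tag{4.6}$$

For $|u|\ge\Lambda^4$ we have $\|G\|\le2/|u|$ and $\|dG/du\|\le4/u^2$. Integrating the tails of (1.1) by parts gives

$$\|e^H-F\|_F\le15\sqrt n\,\Lambda^{-3}\le\frac\varepsilon4,\qquad F=\frac1{2\pi}\int_{-\Lambda^4}^{\Lambda^4}e^zG(z)\,du. \tag{4.7}$$

Regularized least squares turns $F$ into an integral of the form (4.1). We do this for a group of columns, so as to cover the sparse case as well.

**Lemma 4.5** *Let $\mathcal X\subset\mathcal Y\subset\mathcal Z$ be nonempty index sets such that the columns of $A$ and $E$ indexed by $\mathcal Y$ are supported in $\mathcal Z$. Suppose that, for $\operatorname{Re}z=a$, each column of $G(z)$ indexed by $\mathcal X$ is within $\Lambda^{-15}$ of a vector supported in $\mathcal Y$. Then the columns of $F$ indexed by $\mathcal X$ can be computed, each with error at most $\Lambda^{-2}$, in $\tilde O(|\mathcal Z|^\mu)$ expected bit operations.*

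***Proof.*** Put $z=a+i\Lambda^4(2y-1)$, $P=(zE-A)(\mathcal Z,\mathcal Y)$ and $\lambda=\Lambda^{-11}$. For $y\in[0,1]$ we have $\|zE-A\|\le2\Lambda^5$. The matrix

$$\begin{bmatrix}\lambda I&-P^*\\P&\lambda I\end{bmatrix} \tag{4.8}$$

is affine in $y$ and has Hermitian part $\lambda I$. After division by $4\Lambda^5$, it is an $\eta$-pencil with $\eta=\Lambda^{-16}/4$. Its graph has at most two unknowns for each vertex of $\mathcal Z$, so it is $\gamma$-separable.

The upper right block of the inverse of (4.8) is $(P^*P+\lambda^2I)^{-1}P^*$. Let $v\in\mathcal X$, and let $e_v$ be the corresponding unit vector. Applied to $E(\mathcal Z,v)$, this block gives the vector $x$, supported in $\mathcal Y$, that minimizes

$$\|(zE-A)x-Ee_v\|^2+\lambda^2\|x\|^2 .$$

Since $(zE-A)G(z)=E$, comparison with the vector in the hypothesis yields

$$\|(zE-A)x-Ee_v\|\le2\Lambda^5\Lambda^{-15}+2\Lambda\lambda=4\Lambda^{-10}.$$

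Also $\|(zE-A)^{-1}\|\le\Lambda^2$. Hence $\|x-G(z)e_v\|\le4\Lambda^{-8}$.

The scalar weight in (4.7) has total mass at most $3\Lambda^5$. Replacing $G(z)e_v$ by $x$ therefore changes $Fe_v$ by at most $12\Lambda^{-3}\le\Lambda^{-2}/2$. Up to a scalar factor, the integral of the inverse of (4.8) is (4.1) with $\theta=2\Lambda^4$. Compute it by Theorem 4.4 to a sufficiently high inverse power of $\Lambda$, and multiply its upper right block by the sparse matrix $E(\mathcal Z,\mathcal X)$. ■

**Theorem 4.6** *Let $H=E^{-1}A$, where the graph of $A$ and $E$ is $\gamma$-separable, and let $\Lambda$ satisfying (1.2) be given. A matrix $\hat F$ with $\|\hat F-e^H\|_F\le\varepsilon$ can be computed in*

$$\tilde O\big(n^2+n^{1+\gamma(\omega-1)}\big)$$

*expected bit operations. This is $\tilde O(n^2)$ for $\gamma\le1/2$ with classical multiplication, and for $\gamma\le2/3$ with fast multiplication.*

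***Proof.*** Apply Lemma 4.5 with $\mathcal X=\mathcal Y=\mathcal Z=\{1,\dots,n\}$. By (4.7), the error is at most $\varepsilon/4+\sqrt n\,\Lambda^{-2}\le\varepsilon/2$. ■

For the sparse case, let $\operatorname{dist}$ be a pseudometric on the indices, with closed balls $\mathcal B(v,\rho)$. We call it *doubling* if $|\mathcal B(v,2\rho)|\le c|\mathcal B(v,\rho)|$ for all $\rho\ge1$ and a fixed $c$, and if balls can be listed in time nearly linear in their size. The distance on a grid and the distance $|i-j|$ are examples.

A matrix has *radius* at most $\rho$ if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)>\rho$. Approximation by matrices of small radius is the counterpart, in a fixed geometry, of the $\varepsilon$-bandwidth of Ref. [1].

**Theorem 4.7** *In the setting of Theorem 4.6, let $\gamma(\omega-1)\le1$ and let $\operatorname{dist}$ be doubling. Let $\rho\ge1$ be given. Suppose that $A$ and $E$ have radius at most $\rho$, and that every $e^{2^{-k}H}$, $k=0,1,\dots$, is within $\Lambda^{-20}$, in the spectral norm, of a matrix of radius at most $\rho$. Put*

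$$\mathcal N=\#\{(i,j):\operatorname{dist}(i,j)\le\rho\}.$$

*Then a matrix $\hat F$ of radius at most $\rho$ with $\|\hat F-e^H\|_F\le\varepsilon$ can be computed in $\tilde O(\mathcal N)$ expected bit operations.*

***Proof.*** We first localize the resolvent. For $0\le t\le t_0=\lceil17\ln\Lambda\rceil$, expand $t$ to $\lceil25\log_2\Lambda\rceil$ binary places. Then $e^{tH}$ is a product of matrices $e^{2^{-k}H}$ and one matrix within $\Lambda^{-20}$ of $I$. The number of factors is at most

$$m_0=t_0+\lceil25\log_2\Lambda\rceil+1\le3\Lambda.$$

Replace each factor by its approximation of radius $\rho$, and expand the product in the errors. A term with $k$ error factors has norm at most $\Lambda^{t+k+1}\Lambda^{-20k}$. The total error is thus at most

$$\Lambda^{t+1}\big((1+\Lambda^{-19})^{m_0}-1\big)\le6\Lambda^{t-17}.$$

Insert these products into (4.6) and omit the range $t>t_0$. It follows that $G(z)$ is within $6\Lambda^{-17}+\Lambda^{-16}\le\Lambda^{-15}$ of a matrix of radius $\rho'=m_0\rho$.

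Next, partition the indices greedily. Choose an unassigned index $w$, let $\mathcal X_w$ consist of the unassigned indices in $\mathcal B(w,\rho')$, and repeat. Apply Lemma 4.5 to $\mathcal X_w$, $\mathcal Y_w=\mathcal B(w,2\rho')$ and $\mathcal Z_w=\mathcal B(w,3\rho')$. As in Theorem 4.6, the assembled matrix has error at most $\varepsilon/2$. Deleting its entries at distance greater than $\rho$ adds at most $\sqrt n\,\Lambda^{-20}$ to the error.

The balls $\mathcal B(w,\rho'/2)$ are disjoint, and $|\mathcal Z_w|\le c^3|\mathcal B(w,\rho'/2)|$. Moreover, $\mathcal Z_w\subset\mathcal B(v,4\rho')$ for every $v\in\mathcal B(w,\rho'/2)$. Since $m_0=O(\log\Lambda)$, doubling gives

$$\sum_w|\mathcal Z_w|^2\le c^3\sum_v|\mathcal B(v,4\rho')|=\tilde O(\mathcal N).$$

As $\mu=2$, this bounds the cost. ■

# 5. Examples

## 5.1 Structural vibration

Consider (2.1) with Hermitian $M\succ0$, Hermitian $K\succeq0$ and $\operatorname{Re}C\succeq0$. The energy $\dot x^*M\dot x+x^*Kx$ does not increase. For an initial state of norm one, this gives

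$$\|\dot x\|\le\chi:=\big(\|M^{-1}\|\max\{\|M\|,\|K\|\}\big)^{1/2},\qquad\|x\|\le1+\chi\Delta t$$

during the step. The hump is therefore at most $1+\chi(1+\Delta t)$.

On the meshes of Section 2, Theorem 4.6 gives the transfer matrix in $\tilde O(n^2)$ bit operations, using fast multiplication in three dimensions. The step size, the stiffness, the damping and the conditioning of $M$ enter only polylogarithmically. The mass need not be lumped, and the damping need not be proportional.

## 5.2 Waves on a grid

Let $H$ couple nearest neighbours of a square or cubic grid, so that $d=2$ or $3$. The coefficients are arbitrary, subject to $\operatorname{Re}H\preceq0$ and $\|H\|\le\rho$, where $\log\Lambda\le\rho\le n^{1/d}$. The hump is one. A Taylor polynomial of degree $O(\rho)$ approximates every $e^{2^{-k}H}$ within $\Lambda^{-20}$, so Theorem 4.7 applies with radius $O(\rho)$. Table 1 compares the costs.

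**Table** 1 Cost bounds on a grid, without logarithmic factors. For $d=3$, the last row uses fast multiplication.

| Method | $d=2$ | $d=3$ |
|---|---|---|
| Filtered squaring | $n\rho^4$ | $n\rho^6$ |
| Filtered squaring with fast block products | $n\rho^{2(\omega-1)}$ | $n\rho^{3(\omega-1)}$ |
| Polynomial expansion | $n\rho^3$ | $n\rho^4$ |
| Proposed method | $n\rho^2$ | $n\rho^3$ |

The last row is optimal up to logarithmic factors. Take $H$ to be $i\rho/(2d)$ times the adjacency matrix, with $\rho$ large but below a small multiple of $n^{1/d}$. Put $t=\rho/d$. On the infinite grid, the entries of a column of $e^H$ have moduli $\prod_{k=1}^d|\mathrm J_{x_k}(t)|$, where $x\in\mathbb Z^d$ is the displacement and $\mathrm J_m$ is the Bessel function. By Taylor expansion, a fixed fraction of the columns on the finite grid agree with such columns up to an error exponentially small in $\rho$.

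We have $\sum_m\mathrm J_m(t)^2=1$ and $\sum_mm^2\mathrm J_m(t)^2=t^2/2$. Hence the indices $|m|\le\sqrt3\,t/2$ carry at least one third of the first sum. For these indices, van der Corput's lemma gives $|\mathrm J_m(t)|=O(t^{-1/2})$.

Each infinite-grid column thus has squared mass at least $3^{-d}$ on entries of size $O(\rho^{-d/2})$. Consequently, any approximation to $e^H$ with Frobenius error at most $3^{-d}$ has at least a constant times $n\rho^d$ nonzero entries.

# 6. Conclusions

On planar graphs and two-dimensional meshes, the matrix exponential can be computed in nearly the time needed to write a dense matrix. With fast multiplication, the same holds on well-shaped three-dimensional meshes. The norm, the hump, the conditioning of the mass matrix and the accuracy affect the cost only polylogarithmically. When the geometry is doubling and the squaring phase is localized to the tolerance of Theorem 4.7, the cost is nearly linear in the size of the sparsity pattern.

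The method discards the modes of a substructure that the outside cannot excite within a frequency window. Theorem 3.6 shows that the modes kept, beyond an allowance for the boundary, have a nearly linear total number over all windows of a given length.

Two questions remain. The hidden powers of $\log\Lambda$ are large, partly because the tolerances grow at every stage, and it is not known whether a version with one fixed tolerance is competitive in practice. It is also open whether the nearly quadratic bound in three dimensions can be reached with classical multiplication, for which Theorem 4.6 gives $\tilde O(n^{7/3})$.
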